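# A degree threshold for convergence of the log-determinant interior proximal method in convex polynomial second-order cone programming

Claude

*Autonomous unpublished manuscript*

**Keywords:** Convex second-order cone optimization; Interior proximal methods; Central path; Convex polynomials; Convergence

**Abstract.** We study the exact interior proximal method with the log-determinant distance for minimizing a convex polynomial over an affine section of a product of second-order cones. The problem is assumed strictly feasible and solvable. The step sizes are nonsummable and asymptotically negligible relative to their partial sums, as constant steps are. In every degree, the iterates stay within a constant factor of the central path in the cone order. If the degree is less than eight, they converge, and their limit is that of the central path of an explicitly modified objective. This bound on the degree is sharp: we construct problems of degree eight on which the iterates fail to converge from an open set of starting points, although the central path converges. In fact, with enough cones, an affine image of the iterates can be made to follow, in logarithmic time and to any given accuracy, any continuous inward-pointing vector field on a ball.

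## 1. Introduction

The subject of this paper is the convex second-order cone program

$$\min f(x)\quad\text{s.t.}\quad Ax=b,\quad x\in\mathcal K, \tag{1}$$

where $f$ is a polynomial that is convex on $\mathbb R^n$, and $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}$ is a product of second-order cones $\mathcal K^p=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{p-1}: x_1\ge\|x_2\|\}$. Let $\mathcal V=\{x:Ax=b\}$, and let $f_*$ and $X_*$ be the optimal value and the optimal set. On each factor put $\det(x_1,x_2)=x_1^2-\|x_2\|^2$, which means $x_1^2$ when $p=1$. Writing $x_{(i)}$ for the $i$th block of $x$, define on $\operatorname{int}\mathcal K$

$$F(x)=-\sum_{i=1}^r\ln\det x_{(i)},\qquad H(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle. \tag{2}$$

This is the proximal distance given by Auslender and Teboulle [2]; see also [1, Examples 4.1 and 4.6]. For $x^0\in\mathcal V\cap\operatorname{int}\mathcal K$ and step sizes $\lambda_k>0$, the interior proximal algorithm (IPA) is

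$$x^k=\operatorname{argmin}\{\lambda_kf(x)+H(x,x^{k-1}): x\in\mathcal V\cap\operatorname{int}\mathcal K\},\qquad k=1,2,\dots, \tag{3}$$

and the associated central path is

$$x(\sigma)=\operatorname{argmin}\{\sigma f(x)+H(x,x^0): x\in\mathcal V\cap\operatorname{int}\mathcal K\},\qquad\sigma>0. \tag{4}$$

We write $\sigma_k=\lambda_1+\cdots+\lambda_k$ and $\sigma_0=0$.

The classical convergence proofs for proximal sequences [3,4] need a distance that behaves continuously at the solutions. The distance (2) is infinite on the boundary of $\mathcal K$. Even for finite Bregman distances, the required continuity fails on curved domains, as shown by Pan and Chen [1, Example 4.7] and, in general form, by Pauwels [5]. Following work on linear and semidefinite programming [6,7], Pan and Chen therefore turned to the central path. For linear $f$ they proved that $x^k=x(\sigma_k)$ [1, Proposition 5.3], and a bounded semialgebraic path converges, as in [8,9]. For nonlinear $f$ this identity is lost. Two questions remain: whether the sequence still follows the central path, and whether it converges when $X_*$ has more than one point.

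We answer both questions for convex polynomials, under assumptions (A1) and (A2) below.

- In every degree, $C^{-1}x(\sigma_k)\preceq x^k\preceq Cx(\sigma_k)$ for some constant $C$, and $f(x^k)-f_*=O(1/\sigma_k)$ (Theorem 3.1).
- If $\deg f<8$, then $\{x^k\}$ converges. It is asymptotic to the central path of a modified objective (Theorem 4.1). Its limit can differ from that of (4), even for quadratic $f$ (Example 4.1).
- In degree eight, convergence can fail from an open set of starting points. On suitable problems the iterates keep moving along $X_*$, and their motion approximately follows a vector field chosen in advance (Theorem 5.1 and Corollary 5.1).

Recent results on the convergence of Bregman iterates [10,11] concern coordinatewise separable kernels, and so do not cover (2) when some $n_i\ge3$. Estimates of objective values for logarithmic barriers with boundary solutions are studied in [12]. The general estimate [1, Theorem 3.1(a)], applied at $x^*+(x^0-x^*)/\sigma_k$ with $x^*\in X_*$, gives $O(\sigma_k^{-1}\ln\sigma_k)$. The closest published negative result that we know is due to Bolte and Pauwels [13], who obtain a nonconvergent mirror descent sequence from a kernel specially constructed by smooth convex interpolation. In our examples the kernel is the standard barrier and the objective is a polynomial. Thus convexity and algebraic data together do not ensure convergence.

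Several tools are borrowed. Lemma 2.3 is the polynomial case of Schulz's normal form for convex functions [14]. The accumulated linear models of Section 3 are familiar from dual averaging [15]. The Lyapunov function of Section 4 is suggested by the duality between mirror descent and conditional gradient methods [16]. The idea of realizing arbitrary dynamics in a restricted class of systems goes back at least to Smale [17]; see [18] for learning in games. Section 5 also uses fast variables in the manner of Tikhonov [19], and a version of the reduction of polynomial systems to quadratic ones [20].

We write $x\preceq y$ if $y-x\in\mathcal K$. The letter $C$ denotes positive constants that may change from line to line and never depend on $k$. The following assumptions are in force throughout.

**(A1)** $\mathcal V\cap\operatorname{int}\mathcal K\ne\emptyset$ and $X_*\ne\emptyset$.

**(A2)** $\sigma_k\to\infty$ and $\gamma_k:=\lambda_k/\sigma_k\to0$.

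Assumption (A2) holds for every bounded nonsummable sequence of steps. It implies that $\sup_{k\ge2}\sigma_k/\sigma_{k-1}<\infty$. It also implies $\sum_k\gamma_k=\infty$, because $\prod_{j=2}^k(1-\gamma_j)=\sigma_1/\sigma_k\to0$.

## 2. Preliminaries

We collect the facts needed about the distance $H$, the central path and convex polynomials. Differentiating (2) gives $-\nabla F(x)\in\operatorname{int}\mathcal K$ and $\langle-\nabla F(x),x\rangle=\nu:=2r$.

**Lemma 2.1.** *For $x,y\in\operatorname{int}\mathcal K$ there are $t_1,\dots,t_\nu>0$ such that*

$$(\min_jt_j)\,y\preceq x\preceq(\max_jt_j)\,y,\qquad H(x,y)=\sum_{j=1}^\nu(t_j-1-\ln t_j).$$

**Proof.** It suffices to treat one factor. A positive multiple of a Lorentz transformation preserves the cone and maps $y$ to $(1,0)$. It changes $F$ by a constant, so it preserves $H$. For $y=(1,0)$, take $t_{1,2}=x_1\mp\|x_2\|$. □

In particular, the level sets of $H(\cdot,y)$ are compact subsets of $\operatorname{int}\mathcal K$. Since $F$ is strictly convex, (3) and (4) are well defined.

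We use the following standard facts [21]. Projections of semialgebraic sets are semialgebraic. An unbounded semialgebraic subset of $[1,\infty)$ contains a half-line. A semialgebraic family of nonempty sets has a semialgebraic selection. A real semialgebraic function on a half-line is eventually $C^1$ and monotone.

Fix $x^*\in X_*$ and put $\delta(x)=f(x)-f_*$.

**Lemma 2.2.** *There is $\beta>0$ such that $\sigma\delta(x(\sigma))\le\beta$ for all $\sigma>0$. Moreover, $f(x(\sigma))\le f(x^0)$, and $x(\sigma)$ converges to a point of $X_*$ as $\sigma\to\infty$.*

**Proof.** The point $x=x(\sigma)$ is characterized in $\mathcal V\cap\operatorname{int}\mathcal K$ by

$$\sigma\nabla f(x)+\nabla F(x)-\nabla F(x^0)\in\operatorname{Im}A^T. \tag{5}$$

Take the inner product with $x-x^*$. Convexity and $\langle-\nabla F(x),x^*\rangle\ge0$ give

$$\sigma\delta(x)+\langle-\nabla F(x^0),x\rangle\le\nu+\langle-\nabla F(x^0),x^*\rangle=:\beta.$$

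This proves the estimate and shows that the path is bounded. By (5) the path is semialgebraic, so it converges, and the estimate shows that the limit is optimal. Comparison with $x^0$ in (4) gives $f(x(\sigma))\le f(x^0)$. □

Define

$$\ell(x)=\langle\nabla f(x^*),x-x^*\rangle,\qquad g(w)=f(x^*+w)-f_*-\langle\nabla f(x^*),w\rangle.$$

Then $\ell\ge0$ on the feasible set, and $g$ is a nonnegative convex polynomial with $g(0)=0$. Let $N=\max\{2,\deg f\}$. In Sections 2–4, the index $m$ runs over the even integers in $[2,N]$.

**Lemma 2.3** (cf. [14])**.** *There is an orthogonal decomposition $\mathbb R^n=E_\infty\oplus E$, $E=\bigoplus_mE_m$, with the following properties. Here $w_m$ denotes the $E_m$-component of $w$, and $D$ is the operator on $E$ that equals $1/m$ on $E_m$.*

(a) *$g$ is invariant under translations by $E_\infty$.*

(b) *As $\sigma\to\infty$, the polynomials $g_\sigma(v)=\sigma g(\sigma^{-D}v)$ on $E$ converge coefficientwise to a convex polynomial $g_\infty$. It satisfies $g_\infty(t^Dv)=tg_\infty(v)$ for $t>0$, and $g_\infty(v)>0$ for $v\neq0$.*

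(c) *On each level set of $g$ in $E$,*

$$\|w_m\|\le Cg(w)^{1/m},\qquad\|(\nabla g(w))_m\|\le Cg(w)^{1-1/m}.$$

**Proof.** The sets $V_j=\{w:g(tw)=O(|t|^j)\text{ as }t\to0\}$ are subspaces, because $g$ is convex and nonnegative. The polynomial $t\mapsto g(tw)$ either vanishes identically or has a zero of even order at most $N$ at the origin. Put $E_m=V_m\cap V_{m+2}^\perp$ and $E_\infty=V_{N+1}$. A finite convex function that is constant on a line is constant on every parallel line. This gives (a).

Give the coordinates of $E_m$ the weight $1/m$. If $p$ is the number of indices $m$, then for every $w\in E$,

$$0\le g(t^Dw)\le\frac1p\sum_mg(pt^{1/m}w_m)=O(t)\qquad(t\downarrow0).$$

Hence every monomial of $g$ has weight at least one, and $g_\infty$ is the part of weight one. As a limit of the $g_\sigma$, it is convex and nonnegative.

The zero set of $g_\infty$ is convex and contains $0$. It is a subspace, since a polynomial that vanishes on a segment vanishes on the whole line. Being invariant under $t^D$, it is the sum of its intersections with the $E_m$. For $0\ne w\in E_m$, however, $g_\infty(w)=\lim_{t\to0}t^{-m}g(tw)>0$. This proves (b).

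Let $\varrho(w)=\sum_m\|w_m\|^m$. A monomial of weight $s$ is $O(\varrho^s)$, and $g_\infty\ge\varrho/C$ by (b). Thus $g\ge\varrho/C$ near $0$. By convexity, $0$ is the only minimizer of $g$ on $E$, and the level sets of $g$ in $E$ are compact. So $g\ge\varrho/C$ on each of them. Finally, all monomials of $(\nabla g)_m$ have weight at least $1-1/m$. This proves (c). □

Let $w(x)$ be the orthogonal projection of $x-x^*$ onto $E$. Then

$$\delta(x)=\ell(x)+g(w(x)),\qquad\nabla f(x)=\nabla f(x^*)+\nabla g(w(x)). \tag{6}$$

We say that $g_\infty$ *splits* if $g_\infty(v)=\sum_mg_\infty(v_m)$. The degree threshold comes from the next lemma.

**Lemma 2.4.** *If $\deg f<8$, then $g_\infty$ splits.*

**Proof.** Only $E_2,E_4,E_6$ can occur. The degrees $(i,j,p)$ of a monomial of $g_\infty$ in $(v_2,v_4,v_6)$ satisfy $6i+3j+2p=12$. The mixed possibilities are $(1,2,0)$, $(1,0,3)$ and $(0,2,3)$.

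The Hessian with respect to $v_4$ at $(v_2,0,0)$ comes only from the part of type $(1,2,0)$. It is linear in $v_2$ and positive semidefinite for all $v_2$. Hence it is zero, and that part vanishes.

The Hessian with respect to $v_6$ at $(v_2,v_4,tv_6)$ has the form $tM_1+t^4M_2$, where $M_1$ is the $v_6$-Hessian of the other two mixed parts. It is positive semidefinite for all real $t$, so $M_1=0$. Those parts are cubic forms in $v_6$, and therefore vanish too. □

## 3. Interior proximal methods and central paths

In this section the degree of $f$ is arbitrary. We show that the identity $x^k=x(\sigma_k)$ of the linear case survives up to a constant factor.

Write $\delta_k=\delta(x^k)$. Comparison with $x^{k-1}$ in (3) shows that $\{\delta_k\}$ is nonincreasing. Put $\omega^k=\sum_{j=1}^k\lambda_j\nabla g(w(x^j))$. Summing the optimality conditions of (3) gives

$$\nabla F(x^k)-\nabla F(x^0)+\sigma_k\nabla f(x^*)+\omega^k\in\operatorname{Im}A^T. \tag{7}$$

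Thus $x^k$ minimizes, over $\mathcal V\cap\operatorname{int}\mathcal K$, the function

$$L_k(x)=H(x,x^0)+\sigma_k\ell(x)+\langle\omega^k,w(x)\rangle.$$

Let $\alpha_k=L_k(x^k)$. Since $L_k-F$ is affine,

$$L_k(x)=\alpha_k+H(x,x^k)\qquad(x\in\mathcal V\cap\operatorname{int}\mathcal K). \tag{8}$$

Since $L_k(x)-L_{k-1}(x)=\lambda_k\langle\nabla f(x^k),x-x^*\rangle$, we also have

$$\alpha_k-\alpha_{k-1}\ge\lambda_k\langle\nabla f(x^k),x^k-x^*\rangle\ge\lambda_k\delta_k. \tag{9}$$

**Theorem 3.1.** *Let $f$ be a convex polynomial, and assume* (A1) *and* (A2)*. There is a constant $C$, depending on the problem, $x^0$ and the steps, such that for all $k\ge1$:*

(a) $f(x^k)-f_*\le C/\sigma_k$;

(b) $C^{-1}x(\sigma_k)\preceq x^k\preceq Cx(\sigma_k)$.

*In particular, $\{x^k\}$ is bounded, even if $X_*$ is not, and its cluster points lie in $X_*$.*

**Proof.** (a) Let $\Lambda_k=\max\{1,\sigma_1\delta_1,\dots,\sigma_k\delta_k\}$ and $\vartheta=1-1/N$. We will show that $\Lambda_k\le C\Lambda_k^\vartheta$.

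By (6), $g(w(x))\le\delta(x)$ for feasible $x$. Lemma 2.3(c) and the inequality $\sum_{j\le k}\lambda_j\sigma_j^{1/m-1}\le m\sigma_k^{1/m}$ give

$$\|\omega^k_m\|\le C\Lambda_k^\vartheta\sigma_k^{1/m}. \tag{10}$$

Put $\rho=\sup_{j\ge2}\sigma_j/\sigma_{j-1}$ and $C_1=\max\{2\beta\rho,\sigma_1\delta_1\}$. By (10) and Lemma 2.3(c),

$$|\langle\omega^k,w(x)\rangle|\le C\Lambda_k^\vartheta\quad\text{if $x$ is feasible, } f(x)\le f(x^0)\text{ and }\sigma_k\delta(x)\le C_1. \tag{11}$$

Let $\Phi(\sigma)$ be the minimum of $H(\cdot,x^0)+\sigma\delta$ over $\mathcal V\cap\operatorname{int}\mathcal K$. Fix $k$, and let $i\in\{1,\dots,k\}$ be the last index with $\sigma_i\delta_i\le C_1$. Apply (11) to $x(\sigma_k)$ at index $k$, and to $x^i$ at index $i$. Using $0\le\ell\le\delta$, we obtain

$$\alpha_k\le L_k(x(\sigma_k))\le\Phi(\sigma_k)+C\Lambda_k^\vartheta,$$

$$\alpha_i\ge H(x^i,x^0)-C\Lambda_k^\vartheta\ge\Phi(\sigma_i)-C_1-C\Lambda_k^\vartheta.$$

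For $i<j\le k$ we have $\sigma_j\delta_j>2\beta\rho$, so Lemma 2.2 yields

$$\Phi(\sigma_j)-\Phi(\sigma_{j-1})\le\lambda_j\delta(x(\sigma_{j-1}))\le\frac{\beta\rho\lambda_j}{\sigma_j}\le\frac12\lambda_j\delta_j.$$

Together with (9), these inequalities give

$$\sum_{j=i+1}^k\lambda_j\delta_j\le\alpha_k-\alpha_i\le\frac12\sum_{j=i+1}^k\lambda_j\delta_j+C\Lambda_k^\vartheta.$$

As $\{\delta_j\}$ is nonincreasing,

$$\sigma_k\delta_k\le\sigma_i\delta_i+\sum_{j=i+1}^k\lambda_j\delta_j\le C\Lambda_k^\vartheta.$$

This holds for every $k$, and $\{\Lambda_k\}$ is nondecreasing. Hence $\Lambda_k\le C\Lambda_k^\vartheta$, and $\{\Lambda_k\}$ is bounded.

(b) Put $x=x(\sigma_k)$. Subtract (5) from (7) and take the inner product with $x^k-x$. This gives

$$H(x^k,x)+H(x,x^k)=\langle\sigma_k\nabla g(w(x))-\omega^k,\;w(x^k)-w(x)\rangle.$$

By (a), (10) and Lemmas 2.2 and 2.3(c), the $E_m$-components of the two vectors on the right are $O(\sigma_k^{1/m})$ and $O(\sigma_k^{-1/m})$. So $H(x^k,x(\sigma_k))$ is bounded, and Lemma 2.1 gives (b). The last assertion follows from (a), (b) and Lemma 2.2. □

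When the cone is polyhedral, this already settles convergence.

**Corollary 3.1.** *If, in addition, all $n_i\le2$, then $x^k\to\lim_{\sigma\to\infty}x(\sigma)$.*

**Proof.** In suitable linear coordinates, $\mathcal K$ is an orthant and $F(x)=-\sum_j\kappa_j\ln x_j$ with $\kappa_j\in\{1,2\}$. Let $\hat x$ be the limit of the path and $\bar x$ a cluster point of $\{x^k\}$. By Theorem 3.1(b) they have the same support $I$. Both $\ell$ and $w$ vanish on $X_*$, so (5)–(7) give

$$\langle\nabla F(x^k)-\nabla F(x(\sigma_k)),\bar x-\hat x\rangle=0.$$

In the limit, $\sum_{j\in I}\kappa_j(\bar x_j-\hat x_j)^2/(\bar x_j\hat x_j)=0$. □

## 4. Convergence below degree eight

For curved cones, the limit can also depend on ratios of coordinates that tend to zero. We control these ratios when $g_\infty$ splits, which is assumed throughout this section. Define

$$G_m(v_m)=m\,g_\infty(v_m),\qquad G(v)=\sum_mG_m(v_m),\qquad\tilde f(x)=\ell(x)+G(w(x)). \tag{12}$$

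Each $G_m$ is a convex form of degree $m$ on $E_m$, positive away from zero. Hence $\tilde f$ is a convex polynomial whose minimum over the feasible set is $0$, attained exactly on $X_*$. For quadratic $f$ it is simply $\tilde f(x)=\langle\nabla f(x),x-x^*\rangle$.

Let $\tilde x(\sigma)$ be the central path (4) of $\tilde f$, and put $\tilde\Phi(\sigma)=H(\tilde x(\sigma),x^0)+\sigma\tilde f(\tilde x(\sigma))$. By Lemma 2.2, this path converges, and the bounded semialgebraic function $\sigma\tilde f(\tilde x(\sigma))$ has a limit $J_*$.

We rescale the iterates by

$$v^k=\sigma_k^Dw(x^k),\qquad\zeta^k=\sigma_k^{-D}\omega^k.$$

By Theorem 3.1(a), (10) and Lemma 2.3(c), the sequences $\{v^k\}$, $\{\zeta^k\}$ and $\{\sigma_k\ell(x^k)\}$ are bounded.

**Lemma 4.1.** $\sigma_k\ell(x^k)+\langle D\zeta^k,v^k\rangle\to J_*$.

**Proof.** Fix $R>0$. For $\sigma\ge1$, $x\in\mathcal V\cap\operatorname{int}\mathcal K$ and $\zeta\in E$, write $v=\sigma^Dw(x)$. Call $(\sigma,x,\zeta)$ *admissible* if $\|v\|$, $\|\zeta\|$ and $\sigma\ell(x)$ are at most $R$, and

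$$\nabla F(x)-\nabla F(x^0)+\sigma\nabla f(x^*)+\sigma^D\zeta\in\operatorname{Im}A^T. \tag{13}$$

The admissible triples form a semialgebraic set, since $\nabla F$ is rational and $D$ has rational eigenvalues. To each triple attach the numbers

$$J=\sigma\ell(x)+\langle D\zeta,v\rangle,\qquad\alpha=H(x,x^0)+\sigma\ell(x)+\langle\zeta,v\rangle.$$

Condition (13) says that $x$ minimizes the expression $\alpha$ for the given $(\sigma,\zeta)$. Therefore two admissible triples with the same $\sigma$ have values of $\alpha$ that differ by at most $2R^2$.

Consider a semialgebraic curve of admissible triples, parametrized by all large $\sigma$. Along it, $J$ has a finite limit. By (13), for large $\sigma$,

$$\frac{d\alpha}{d\sigma}=\frac J\sigma+\Big\langle\frac{d\zeta}{d\sigma},v\Big\rangle.$$

The last term is integrable, because $v$ is bounded and the coordinates of $\zeta$ are bounded and eventually monotone. Hence $\alpha/\ln\sigma\to\lim J$. It follows that $\lim J$ is the same for all such curves.

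For $R$ large, one such curve is $(\sigma,\tilde x(\sigma),\nabla G(\tilde v))$, where $\tilde v=\sigma^Dw(\tilde x(\sigma))$. Indeed, $\sigma\ell(\tilde x(\sigma))+G(\tilde v)=\sigma\tilde f(\tilde x(\sigma))$ is bounded, and (13) is the optimality condition of $\tilde x(\sigma)$. Euler's identity gives $\langle D\nabla G(\tilde v),\tilde v\rangle=G(\tilde v)$, so the common limit is $J_*$.

By (7), the triples $(\sigma_k,x^k,\zeta^k)$ are admissible for large $R$ and $k$. Suppose that $|J-J_*|\ge\epsilon>0$ for infinitely many of them. Then the set of $\sigma$ for which some admissible triple satisfies this inequality is semialgebraic and unbounded. A semialgebraic selection over a half-line gives a curve with $\lim J\ne J_*$, a contradiction. □

**Theorem 4.1.** *Assume* (A1) *and* (A2)*. Let $f$ be a convex polynomial of degree less than eight or, more generally, one for which $g_\infty$ splits. Then, for every $x^0\in\mathcal V\cap\operatorname{int}\mathcal K$,*

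$$H(\tilde x(\sigma_k),x^k)\to0\qquad\text{and}\qquad x^k\to\lim_{\sigma\to\infty}\tilde x(\sigma)\in X_*.$$

*In particular, the limit is the same for all steps satisfying* (A2)*.*

**Proof.** By Lemma 2.4, $g_\infty$ splits in either case. The convex conjugates $G_m^*$ are finite, hence locally Lipschitz, and $G^*(\zeta)=\sum_mG_m^*(\zeta_m)$. Define

$$W_k=\tilde\Phi(\sigma_k)+G^*(\zeta^k)-\alpha_k,\qquad e_{k,m}=G_m(v^k_m)+G_m^*(\zeta^k_m)-\langle\zeta^k_m,v^k_m\rangle\ge0.$$

We have

$$H(\tilde x(\sigma_k),x^k)\le W_k\le\sum_me_{k,m}. \tag{14}$$

For the first inequality, apply (8) at $\tilde x(\sigma_k)$. With $\tilde v=\sigma_k^Dw(\tilde x(\sigma_k))$, this gives

$$W_k=H(\tilde x(\sigma_k),x^k)+\big[G(\tilde v)+G^*(\zeta^k)-\langle\zeta^k,\tilde v\rangle\big],$$

and the bracket is nonnegative. The second inequality follows from $\tilde\Phi(\sigma_k)\le H(x^k,x^0)+\sigma_k\ell(x^k)+G(v^k)$.

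We now estimate the increments of the three terms of $W_k$. First,

$$\tilde\Phi(\sigma_k)-\tilde\Phi(\sigma_{k-1})\le\lambda_k\tilde f(\tilde x(\sigma_{k-1}))=\gamma_kJ_*+o(\gamma_k). \tag{15}$$

Second, the definition of $\omega^k$ gives $\zeta^k=(1-\gamma_k)^D\zeta^{k-1}+\gamma_k\nabla g_{\sigma_k}(v^k)$. By Lemma 2.3(b), boundedness and splitting,

$$\zeta^k_m=\Big(1-\frac{\gamma_k}m\Big)\zeta_m^{k-1}+\frac{\gamma_k}m\nabla G_m(v^k_m)+o(\gamma_k).$$

Use the convexity of $G_m^*$, the identity $G_m^*(\nabla G_m(v_m))=(m-1)G_m(v_m)$, and $\zeta^k-\zeta^{k-1}\to0$. We get

$$G^*(\zeta^k)-G^*(\zeta^{k-1})\le\gamma_k\Big(G(v^k)-\sum_m\frac{G_m(v^k_m)+G_m^*(\zeta^k_m)}m\Big)+o(\gamma_k). \tag{16}$$

Third, (9) and the identity $\langle\nabla g_\infty(v),v\rangle=G(v)$ give

$$\alpha_k-\alpha_{k-1}\ge\gamma_k\big(\sigma_k\ell(x^k)+\langle\nabla g_{\sigma_k}(v^k),v^k\rangle\big)=\gamma_k\big(\sigma_k\ell(x^k)+G(v^k)\big)+o(\gamma_k). \tag{17}$$

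Combine (15)–(17), and use Lemma 4.1 to replace $J_*-\sigma_k\ell(x^k)$ by $\langle D\zeta^k,v^k\rangle+o(1)$. By (14),

$$W_k-W_{k-1}\le-\gamma_k\sum_m\frac{e_{k,m}}m+o(\gamma_k)\le-\frac{\gamma_k}NW_k+o(\gamma_k).$$

So for every $\epsilon>0$ and all large $k$, we have $(1+\gamma_k/N)(W_k-\epsilon)\le W_{k-1}-\epsilon$. Since $\sum_k\gamma_k=\infty$ and $W_k\ge0$, it follows that $W_k\to0$.

By (14), $H(\tilde x(\sigma_k),x^k)\to0$. Lemma 2.1 then gives $(1-o(1))\tilde x(\sigma_k)\preceq x^k\preceq(1+o(1))\tilde x(\sigma_k)$. Since $\tilde x(\sigma)$ converges and $\mathcal K$ is pointed, the theorem follows. □

The passage from $f$ to $\tilde f$ cannot be omitted. From now on we use coordinates $(a,y,c)$ for the point $\big(\frac{a+c}2,\frac{a-c}2,y\big)$ of $\mathcal K^3$. Its determinant is $ac-y^2$.

**Example 4.1.** Let $\mathcal K=\mathcal K^3\times\mathcal K^1$, and constrain the last variable to equal $y$. Take $f=c+y^2$, so that $\tilde f=c+2y^2$, and start at $(a,y,c)=(2,1,1)$. Up to a constant,

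$$H(x,x^0)=a+2c-\ln(ac-y^2)-2\ln y.$$

On the central path of $c+\kappa y^2$, with $t=y^2/c$, the optimality conditions are

$$a=1+t,\qquad c=\frac2{\sigma+2+\sigma\kappa t},\qquad\frac1t=1+\sigma\kappa c.$$

The limit of $t$ is thus the positive root of $\kappa t^2+(1+\kappa)t-1$. Taking $\kappa=1$, the central path converges to $(\sqrt2,0,0)$. Taking $\kappa=2$, the IPA converges to $\big((1+\sqrt{17})/4,0,0\big)$.

## 5. Prescribed dynamics in degree eight

In degree eight, $g_\infty$ can couple variables that decay at different rates. We use this coupling to steer the ratios $y_i^2/c_i$ in several copies of $\mathcal K^3$. These ratios determine the position of the iterates along $X_*$.

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. Fix $\varepsilon>0$ and a continuous map $U:\mathbb B\to\mathbb R^d$ such that

$$\langle U(q),q\rangle<0\quad\text{whenever }\|q\|=1. \tag{18}$$

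**Definition 5.1.** A *model* consists of a compact set $\mathcal N=\{\xi\in\mathbb R^l:b_j(\xi)\le0\text{ for all }j\}$ given by finitely many polynomials, a continuous field $Y:\mathcal N\to\mathbb R^l$, and an affine map $\Pi:\mathbb R^l\to\mathbb R^d$ whose linear part $\Pi'$ is the projection onto the first $d$ coordinates. They must satisfy:

(M1) $\langle\nabla b_j(\xi),Y(\xi)\rangle<0$ whenever $\xi\in\mathcal N$ and $b_j(\xi)=0$;

(M2) $\Pi(\mathcal N)\subseteq\mathbb B$ and $\Pi(\operatorname{int}\mathcal N)\supseteq\operatorname{int}\mathbb B$;

(M3) $\|\Pi'Y(\xi)-U(\Pi\xi)\|<\varepsilon$ on $\mathcal N$.

The next lemma adds stable variables to a model.

**Lemma 5.1.** *Let $(\mathcal N,Y,\Pi)$ be a model and $\chi$ a polynomial map. Put*

$$\mathcal T_\rho=\{(\xi,\zeta):\xi\in\mathcal N,\ \|\zeta-\chi(\xi)\|\le\rho\}.$$

*Let continuous maps $Y_i,Z_i$ converge uniformly on $\mathcal T_{1/2}$ to $Y_\infty,Z_\infty$, where*

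$$Y_\infty(\xi,\chi(\xi))=Y(\xi),\qquad\langle Z_\infty(\xi,\zeta),\zeta-\chi(\xi)\rangle<0\quad\text{for }\zeta\ne\chi(\xi).$$

*Let $\kappa_i>0$, and suppose that $\kappa_i\to\infty$ or that $\chi$ is constant. Then there is $\rho\in(0,1/2]$ such that, for all large $i$, the set $\mathcal T_\rho$, the field $(Y_i,\kappa_iZ_i)$ and the map $(\xi,\zeta)\mapsto\Pi\xi$ form a model.*

**Proof.** Conditions (M1) and (M3) are strict inequalities on compact sets. For $\rho$ small and then $i$ large, they remain true on $\mathcal T_\rho$ with $Y_i(\xi,\zeta)$ in place of $Y(\xi)$. Condition (M2) is inherited. The new defining polynomial is $\|\zeta-\chi(\xi)\|^2-\rho^2$. Its derivative along the new field is

$$2\kappa_i\langle Z_i,\zeta-\chi(\xi)\rangle-2\langle\chi'(\xi)Y_i,\zeta-\chi(\xi)\rangle.$$

Where $\|\zeta-\chi(\xi)\|=\rho$, the first inner product is bounded above by a negative constant for large $i$. The second is bounded, and is zero if $\chi$ is constant. □

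**Lemma 5.2.** *There is a model with $\mathcal N\subset[1,\infty)^l$ whose field is a polynomial map of degree at most two.*

**Proof.** By (18) and the Weierstrass theorem, there is a polynomial model on $\mathcal N=\mathbb B$. Suppose that a component of a polynomial model contains a monomial $\xi_p\xi_{p'}\psi(\xi)$ of degree at least three. Replace it by $\zeta\psi(\xi)$, and add the equation $\dot\zeta=\kappa(\xi_p\xi_{p'}-\zeta)$. By Lemma 5.1 with $\chi(\xi)=\xi_p\xi_{p'}$, this is a model for large $\kappa$.

The operation lowers the sum of $\max\{\deg-2,0\}$ over all monomials of all components, so finitely many repetitions give degree at most two. Finally, translate the coordinates and adjust $\Pi$. □

**Lemma 5.3.** *For every model there is $h_0>0$ with the following property. If $\xi\in\mathcal N$, $0<h\le h_0$ and $\|\xi^+-\xi-hY(\xi)\|\le h_0h$, then $\xi^+\in\mathcal N$, and*

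$$\|h^{-1}(\Pi\xi^+-\Pi\xi)-U(q)\|\le\varepsilon\quad\text{for all }q\in[\Pi\xi,\Pi\xi^+].$$

**Proof.** By (M1) and compactness, there is $\epsilon_0>0$ such that $\langle\nabla b_j,Y\rangle\le-\epsilon_0$ on $\mathcal N\cap\{b_j\ge-\epsilon_0\}$ for all $j$. Let $h_0$ be small. If $b_j(\xi)\ge-\epsilon_0$, Taylor's formula gives $b_j(\xi^+)\le b_j(\xi)$. Otherwise $b_j(\xi^+)<0$ by uniform continuity. The last assertion follows from (M3) and the uniform continuity of $U$. □

We next construct the objective. Fix a model $(\mathcal N,Y,\Pi)$ as in Lemma 5.2. The variables are $z=(\theta,y,c)\in\mathbb R\times\mathbb R^l\times\mathbb R^l$, and we write $\hat y=(\theta,y)$. For $\eta\in(0,1)$ and an integer $M\ge2$, define

$$\begin{aligned}
R(\theta,y,c)&=3\|\hat y\|^8+\|\hat y\|^4\|c\|^2+3\|c\|^4,\\
Q(y,c)&=\tfrac32\|y\|^2-4\langle y,c\rangle+3\|c\|^2+\eta\langle c-y,Y(y)\rangle+\eta^{3/2}R(1,y,c),\\
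P(\theta,y,c)&=\eta^{-2}\sum_{i=1}^l(\theta^6c_i-\theta^7y_i)+\theta^8Q(y/\theta,c/\theta^2),\\
f(z)&=\tfrac M4\theta^8+\eta^{-2}P(z).
\end{aligned} \tag{19}$$

Since $Y$ has degree at most two and $\theta^8R(1,y/\theta,c/\theta^2)=R(\theta,y,c)$, the function $f$ is a polynomial of degree eight. With $S=\operatorname{diag}(1,I,2I)$, so that $\mu^Sz=(\mu\theta,\mu y,\mu^2c)$, it satisfies

$$f(\mu^Sz)=\mu^8f(z)\qquad(\mu\ne0). \tag{20}$$

**Proposition 5.1.** *If $\eta$ is small enough, and $M$ is large enough in terms of $\eta$, then $f$ is convex on $\mathbb R^{2l+1}$ and positive away from the origin.*

**Proof.** Put $\Gamma=\|\hat y\|^4+\|c\|^2$. In a direction $(d_1,d_2)$ corresponding to $(\hat y,c)$, the second derivative of $R$ is at least

$$\big(24\|\hat y\|^6+4\|\hat y\|^2\|c\|^2\big)\|d_1\|^2+\big(12\|c\|^2+2\|\hat y\|^4\big)\|d_2\|^2-16\|\hat y\|^3\|c\|\|d_1\|\|d_2\|.$$

The subtracted term is at most $8\|\hat y\|^6\|d_1\|^2+8\|c\|^2\|d_2\|^2$. Hence this second derivative is at least

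$$\Gamma\,\big(\|\hat y\|^2\|d_1\|^2+\|d_2\|^2\big). \tag{21}$$

By (20) and continuity, it suffices to check the Hessian of $f$ at points with $\theta=1$. At such points $\|\hat y\|\ge1$ and $\Gamma\ge1+\|y\|^2+\|c\|^2$.

We first choose $\eta$. The Hessian of the first three terms of $Q$ has least eigenvalue $(9-\sqrt{73})/2>1/5$. The Hessian of the cubic $\langle c-y,Y(y)\rangle$ has norm at most $C_0\Gamma^{1/2}$, where $C_0$ does not depend on $\eta$. By (21), the least eigenvalue of $\nabla^2Q$ is at least

$$\tfrac15-C_0\eta\Gamma^{1/2}+\eta^{3/2}\Gamma.$$

This is positive everywhere if $C_0^2\eta^{1/2}<4/5$. Fix such an $\eta$. Then the $(y,c)$-block of $\nabla^2P$ is positive definite whenever $\theta=1$.

Next consider large $\Gamma$. The polynomial $P-\eta^{3/2}R$ is the sum of $3\theta^4\|c\|^2$ and a linear combination of monomials $\theta^iy^\alpha$ with $|\alpha|\le3$ and $\theta^iy^\alpha c_j$ with $|\alpha|\le2$. At $\theta=1$, the Hessians of these monomials have $(\hat y,\hat y)$-block $O(\|\hat y\|^2\Gamma^{1/2})$, mixed block $O(\|\hat y\|\Gamma^{1/2})$, and $(c,c)$-block zero. The Hessian of $\theta^4\|c\|^2$ has positive semidefinite diagonal blocks and mixed block $O(\Gamma^{1/2})$. Thus, by (21), the second derivative of $P$ is at least

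$$\big(\eta^{3/2}\Gamma-C\Gamma^{1/2}\big)\big(\|\hat y\|^2\|d_1\|^2+\|d_2\|^2\big).$$

This is nonnegative outside a compact subset of $\{\theta=1\}$ that does not depend on $M$.

On that compact set, the $(y,c)$-block of $\nabla^2f$ is uniformly positive definite, and the term $M\theta^8/4$ adds $14M$ to the $(\theta,\theta)$-entry. By the Schur complement criterion, $\nabla^2f$ is positive definite there for large $M$. So $f$ is convex.

Since $f(0)=0$ and $\nabla f(0)=0$, we have $f\ge0$. After increasing $M$ by one, $f(z)=0$ forces $\theta=0$. Then $R(z)=0$, and so $z=0$. □

The cone program is as follows. Let $\mathcal K=(\mathcal K^3)^l\times(\mathcal K^1)^M$, with coordinates $(a_i,y_i,c_i)$ on the $i$th copy of $\mathcal K^3$. The linear constraints say that the last $M$ variables have a common value $\theta$. The objective is (19), which does not involve $a$. For parameters as in Proposition 5.1, assumption (A1) holds and $X_*=\{z=0,\ a\ge0\}$. On $\mathcal V$,

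$$F=-\sum_i\ln(a_ic_i-y_i^2)-2M\ln\theta.$$

The optimality condition of (3) with respect to $a_i$ says that $u_i=c_i/(a_ic_i-y_i^2)$ is the same at all iterates. Therefore

$$a_i=\frac{y_i^2}{c_i}+\frac1{u_i} \tag{22}$$

at every iterate. By (22), $\partial F/\partial y_i=2u_iy_i/c_i$ and $\partial F/\partial c_i=-u_iy_i^2/c_i^2-1/c_i$. The remaining optimality conditions thus read

$$\nabla F_u(z^k)-\nabla F_u(z^{k-1})=-\lambda_k\nabla f(z^k),\qquad F_u(z)=\sum_i\Big(\frac{u_iy_i^2}{c_i}-\ln c_i\Big)-2M\ln\theta. \tag{23}$$

The Hessian of $F_u$ is positive definite on $\{\theta>0,\ c>0\}$. We will see that, after rescaling, (23) is a discretization of the autonomous system

$$\nabla^2F_u(z)\,\dot z+S\nabla F_u(z)+\nabla f(z)=0, \tag{24}$$

where the dot denotes differentiation in a time variable $s$.

**Proposition 5.2.** *Let $u_i=1/(2\eta^4)$ for all $i$. Introduce coordinates $(v,\zeta,\theta)$ on $\{\theta>0,\ c>0\}$ by*

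$$y_i/c_i=1+\eta^2v_i,\qquad c=v+\eta\zeta. \tag{25}$$

*If $\eta$ is small enough, and $M$ is large enough in terms of $\eta$, then (24), in the time $t=\eta s$, is the field of a model with the map $(v,\zeta,\theta)\mapsto\Pi v$. On the set of this model, $\theta>0$, $c>0$, and the vector $a$ given by (22) satisfies $\|a-v\|<\varepsilon$.*

**Proof.** Put $p_i=y_i/c_i$. The $y_i$- and $c_i$-components of (24) are

$$2u_i(\dot p_i+p_i)+f_{y_i}=0,\qquad-2u_ip_i(\dot p_i+p_i)+\frac{\dot c_i}{c_i^2}-\frac2{c_i}+f_{c_i}=0, \tag{26}$$

where subscripts on $f$, $P$ and $Q$ denote partial derivatives. These equations do not involve $M$. The $\theta$-component is

$$\dot\theta=\theta-\theta^9-\frac{\theta^2P_\theta}{2M\eta^2}. \tag{27}$$

First freeze $\theta=1$ in (26). Then $f_{y_i}=-\eta^{-4}+\eta^{-2}Q_{y_i}$ and $f_{c_i}=\eta^{-4}+\eta^{-2}Q_{c_i}$, so (26) becomes

$$\dot v_i=-v_i-Q_{y_i},\qquad\dot c_i=2c_i-\eta^{-2}c_i^2\,(Q_{c_i}+p_iQ_{y_i}-v_i). \tag{28}$$

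For $v\in\mathcal N$ and $\|\zeta\|\le1/2$ we have $c_i\ge1/2$. Uniformly on this set, as $\eta\to0$, we have $p_i=1+O(\eta^2)$, $y=c+O(\eta^2)$ and $c=v+O(\eta)$. Hence

$$Q_y=-c-\eta Y(v)+O(\eta^{3/2}),\qquad Q_c=2c+\eta Y(v)+O(\eta^{3/2}).$$

Substitute these in (28), and use $\dot\zeta=(\dot c-\dot v)/\eta$. In the time $t=\eta s$ we obtain

$$\frac{dv}{dt}=Y(v)+\zeta+O(\eta^{1/2}),\qquad\frac{d\zeta_i}{dt}=\eta^{-3}\big(-v_i^2\zeta_i+O(\eta^{1/2})\big).$$

By Lemma 5.1 with $\chi=0$, the frozen system is the field of a model for all small $\eta$. Also $a_i=p_i^2c_i+2\eta^4=v_i+O(\eta)$, so $\|a-v\|<\varepsilon$ for small $\eta$.

Fix such an $\eta$, and now let $\theta$ vary in $[1/2,3/2]$. The field defined by (26) is continuous and equals the frozen field at $\theta=1$. As $M\to\infty$, the right side of (27) converges uniformly to $\theta-\theta^9$, and $(\theta-\theta^9)(\theta-1)<0$ for $\theta\ne1$. A second application of Lemma 5.1, with $\chi=1$, completes the proof. □

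**Theorem 5.1.** *Let $U:\mathbb B\to\mathbb R^d$ be continuous and satisfy (18), and let $\varepsilon>0$. There exist a problem (1) satisfying* (A1)*, with $\mathcal K=(\mathcal K^3)^l\times(\mathcal K^1)^M$ and $f$ a convex polynomial of degree eight, an affine map $\pi:\mathbb R^n\to\mathbb R^d$, and a number $\kappa>0$, with the following property.*

*For all steps satisfying* (A2) *and every $q_0\in\operatorname{int}\mathbb B$, there are $T>0$ and a nonempty relatively open set $\mathcal O\subset\mathcal V\cap\operatorname{int}\mathcal K$ such that, for each $x^0\in\mathcal O$, some continuous piecewise linear curve $q:[0,\infty)\to\mathbb B$ satisfies:*

(a) $\|q(0)-q_0\|\le\varepsilon$, *and* $\|q'(t)-U(q(t))\|\le\varepsilon$ *for almost every $t$;*

(b) $\|\pi(x^k)-q(t_k)\|\le\varepsilon$ *for all $k\ge0$, where $t_k=\kappa\ln(1+\sigma_k/T)$.*

**Proof.** Choose $\eta$ and $M$ so that Propositions 5.1 and 5.2 both hold, and take the problem constructed above. Put $\pi(x)=\Pi a$ and $\kappa=\eta/8$. Let $\widehat{\mathcal N}$ and $\widehat Y$ be the set and field of the model in Proposition 5.2, and let $h_0$ be given for it by Lemma 5.3. Let $\bar u$ be the vector with entries $1/(2\eta^4)$.

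For $T>0$ define

$$\mu_k=\big(8(T+\sigma_k)\big)^{-1/8},\qquad\hat z^k=\mu_k^{-S}z^k,\qquad s_k=\ln(\mu_{k-1}/\mu_k).$$

Then $\eta s_k=t_k-t_{k-1}$ and $\lambda_k\mu_k^8=(1-e^{-8s_k})/8$. By (A2), $\sup_ks_k\to0$ as $T\to\infty$. We have $\nabla F_u(\mu^Sz)=\mu^{-S}\nabla F_u(z)$, and (20) gives $\nabla f(\mu^Sz)=\mu^8\mu^{-S}\nabla f(z)$. So (23) is equivalent to

$$\nabla F_u(\hat z^k)+\frac{1-e^{-8s_k}}8\,\nabla f(\hat z^k)=e^{-s_kS}\nabla F_u(\hat z^{k-1}). \tag{29}$$

By strict convexity, (29) has at most one solution $\hat z^k$ in $\{\theta>0,\ c>0\}$. For $s_k=0$ the solution is $\hat z^{k-1}$, and the Jacobian there is the invertible matrix $\nabla^2F_u$. The implicit function theorem gives

$$\hat z^k=\hat z^{k-1}-s_k\big[(\nabla^2F_u)^{-1}(S\nabla F_u+\nabla f)\big](\hat z^{k-1})+O(s_k^2),$$

uniformly for $(\hat z^{k-1},u)$ in compact sets. The first-order term is the field of (24).

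Let $\xi^k=(v^k,\zeta^k,\theta^k)$ be the coordinates (25) of $\hat z^k$. Whenever $\xi^{k-1}\in\widehat{\mathcal N}$, $u$ is near $\bar u$ and $s_k$ is small, it follows that

$$\|\xi^k-\xi^{k-1}-(t_k-t_{k-1})\widehat Y(\xi^{k-1})\|\le C\,(s_k+\|u-\bar u\|)\,(t_k-t_{k-1}).$$

Choose $T$ large and an open neighborhood $\mathcal U$ of $\bar u$ small, so that $t_k-t_{k-1}\le h_0$ and $C(s_k+\|u-\bar u\|)\le h_0$ for all $k$ and all $u\in\mathcal U$. Shrink $\mathcal U$ so that $\|a-v\|<\varepsilon$ still holds on $\widehat{\mathcal N}$ for $u\in\mathcal U$.

By (22), the map $x^0\mapsto(\hat z^0,u)$ is a homeomorphism from $\mathcal V\cap\operatorname{int}\mathcal K$ onto $\{\theta>0,\ c>0,\ u>0\}$. Define $\mathcal O$ by the conditions

$$u\in\mathcal U,\qquad\xi^0\in\operatorname{int}\widehat{\mathcal N},\qquad\|\Pi v^0-q_0\|<\varepsilon.$$

This set is relatively open, and it is nonempty by (M2).

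Let $x^0\in\mathcal O$. By induction, Lemma 5.3 gives $\xi^k\in\widehat{\mathcal N}$ for all $k$. Let $q$ be the piecewise linear curve with $q(t_k)=\Pi v^k$. It is defined on $[0,\infty)$ because $t_k\to\infty$, and it satisfies (a) by Lemma 5.3. Finally, the rescaling does not change $y_i^2/c_i$. So (22) gives $\|a^k-v^k\|<\varepsilon$, which proves (b). □

**Corollary 5.1.** *There is a problem (1) satisfying* (A1)*, with a convex polynomial objective of degree eight, that has the following property. For all steps satisfying* (A2)*, and in particular for every constant step, the IPA fails to converge from a nonempty relatively open set of strictly feasible starting points. The central path converges from every strictly feasible starting point.*

**Proof.** Apply Theorem 5.1 with $d=2$, $\varepsilon=1/10$, $q_0=(1/2,0)$ and

$$U(q)=(1-4\|q\|^2)\,q+(-q_2,q_1).$$

The radial component of $U$ is $0.144$ at $\|q\|=0.4$ and $-0.264$ at $\|q\|=0.6$. Hence the curve $q$ stays in the annulus $0.4\le\|q\|\le0.6$, where its angular velocity is at least $3/4$. Since $t_k\to\infty$ and $t_k-t_{k-1}\to0$, the first coordinate of $\pi(x^k)$ has upper limit at least $0.3$ and lower limit at most $-0.3$. The central path converges by Lemma 2.2. □

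## 6. Conclusions

Under (A1) and (A2), the log-determinant interior proximal method stays within a constant factor of the central path for every convex polynomial objective. Below degree eight it converges, and it selects the limit of the central path of the modified objective (12). Eight is the least degree in which convergence can fail. By Corollary 3.1, such a failure requires a nonpolyhedral cone.

The same threshold holds in semidefinite programming with $F=-\ln\det$. The proofs of Theorems 3.1 and 4.1 use only that the cone is semialgebraic and self-dual, that $F$ is strictly convex with rational gradient, the two properties of $\nabla F$ stated before Lemma 2.1, and that lemma. All of these hold for positive definite matrices, with $\nu$ the matrix order and $t_j$ the eigenvalues of $y^{-1}x$. The examples of Section 5 are block diagonal semidefinite programs, with blocks $\left(\begin{smallmatrix}a_i&y_i\\y_i&c_i\end{smallmatrix}\right)$ and $\theta I_2$.

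Our construction uses many cones, and its open set of starting points depends on the steps. We have not determined the least number of cones for which convergence can fail, or whether it can fail for a convex polynomial on a single second-order cone.
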